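# Online learning in the Wasserstein space: the exact exponent of the regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning in the whole 2-Wasserstein space over the unit ball of $\mathbb R^d$, with lower semicontinuous losses that need not be Lipschitz. For $d\ge3$, the minimax regret is $n^{(d-1)/(d+1)}$ up to logarithmic factors, both for bounded geodesically convex losses and for geodesically expconcave losses. The lower bound shows that the rates known on finite-dimensional subsets do not extend to the whole space. The matching upper bound relies on a two-parameter covering property that replaces measure contraction.

## 1 Introduction

Exponential weights achieve logarithmic regret against expconcave losses on a convex body, with no Lipschitz assumption (Hazan et al., 2007). Paris (2021) extended this result to geodesic spaces with the measure contraction property in dimension $p$. His rates are $p\ln n$ for expconcave losses and $\sqrt{pn\ln n}$ for bounded convex losses. His final example is the Wasserstein space, where he restricts the decision set to a convex subset of finite dimension. In this paper, we determine what the rates become when that restriction is removed.

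The question matters for losses such as internal energies and congestion penalties, which are geodesically convex (McCann, 1997) but only lower semicontinuous. Guo et al. (2022) obtain regret $\sqrt n$ in the Wasserstein space when subgradients are bounded, and Bayraktar et al. (2026) study a continuous-time model. Continuous convex functionals on $\mathcal P_2(\mathbb R^d)$, $d\ge2$, are convex along all couplings (Cavagnari et al., 2023, Theorem 9.1; see also Parker, 2024). They are therefore monotone for the convex order (Di Marino et al., 2026, Theorem 2.6), so Dirac masses suffice and the Euclidean rates apply. These results do not cover general lower semicontinuous losses. For that class we find the exponent $(d-1)/(d+1)$ when $d\ge3$, with or without expconcavity.

The lower bound is short. It opposes a congestion penalty to penalties for entering small caps of the ball. Most of the work goes into showing that no convex losses are harder. We replace a competitor by a measure whose density is comparable to that of a convex measure in the sense of Borell (1975). We then encode it locally by Brenier potentials, with a precision that depends on the distance to the boundary.

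Several ideas are borrowed. Cap constructions and the same exponent appear in log-concave density estimation (Kim and Samworth, 2016; Kur et al., 2019). The fact that particles which do not collide follow a local geodesic is the key step of Cavagnari et al. (2023) and Parker (2024). We use it for small cubes instead of points. Our forecaster combines online chaining (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015), truncated brackets (Ossiander, 1987) and quadratic corrections (Hazan and Kale, 2010).

Section 2 fixes notation, Section 3 states the results and Section 4 proves them. Two lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Online optimization in the Wasserstein space

Let $d\ge2$, let $\Omega$ be the closed unit ball of $\mathbb R^d$, and let $M$ be the set of probability measures on $\Omega$ with the metric $W_2$. Unless stated otherwise, $c,C>0$ depend only on $d$ and may change from line to line.

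The space $M$ is compact and its topology is that of weak convergence. Its geodesics are the laws of $(1-t)X+tY$ for optimal couplings $(X,Y)$. Gradients of convex functions are optimal maps. From an absolutely continuous (a.c.) measure, the optimal coupling is unique and given by such a map (Villani, 2003). If $\rho$ is the density of $\mu$, then $\|\rho\|_\infty^{-1/d}$, set to $0$ when there is no bounded density, is geodesically concave (McCann, 1997).

At round $t$ the player chooses $\nu_t\in M$ and then observes a loss $\ell_t$. The regret is
$$R_n=\sum_{t=1}^n\ell_t(\nu_t)-\min_{\mu\in M}\sum_{t=1}^n\ell_t(\mu).$$
We consider two classes of lower semicontinuous losses:

- $\mathcal L_0$ consists of the geodesically convex $\ell:M\to[0,1]$.
- $\mathcal L_\beta$, for $\beta>0$, consists of the $\ell:M\to\mathbb R$ such that $e^{-\beta\ell}$ is geodesically concave.

Given finitely many points $\mu_i$ with weights $p_i$, successive geodesic interpolation yields their *inductive mean* $\nu$ (Sturm, 2003). It satisfies $\ell(\nu)\le\sum p_i\ell(\mu_i)$ for every convex $\ell$.

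A *gain* is an upper semicontinuous, geodesically concave function $g:M\to[0,\infty)$. We say that $\nu$ is *reached from $\mu$ at cost $t$* if $g(\nu)\ge(1-t)g(\mu)$ for every gain. The point at time $t$ of a geodesic is reached from its origin at cost $t$. Costs are subadditive along chains, and the set reached from $\mu$ at cost $t$ is closed.

### 2.2 Positions and spacings

The *spacing* of an a.c. measure $\mu$ with density $\rho$ is $s_\mu=\rho^{-1/d}$. Let $\Lambda_\mu$ be the law of $(X,s_\mu(X))$ for $X\sim\mu$. Since $\int s^d\,d\Lambda_\mu\le|\Omega|$, weak convergence of such laws implies convergence in $W_1$.

For integrable laws on $\mathbb R^d\times[0,\infty)$, write $\Gamma\preceq\Lambda$ if $\int V\,d\Gamma\le\int V\,d\Lambda$ for every convex Lipschitz $V(x,s)$ that is nonincreasing in $s$. We use the same notation for random vectors. By the theorem of Strassen (1965), $(X',S')\preceq(X,S)$ if and only if some coupling satisfies $\mathbb E[X|X',S']=X'$ and $\mathbb E[S|X',S']\le S'$.

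Let $\Lambda^\alpha$ be the image of $\Lambda$ under $(x,s)\mapsto(x,\alpha s)$. The *occupancy* of $\Lambda$ is the density of the $x$-marginal of $s^d\Lambda$.

We use two elementary facts. First, suppose $\Lambda=(1-\xi)\Gamma+\xi\Gamma'$, $Z\sim\Gamma$, and $z'$ is the mean of $\Gamma'$. Jensen's inequality gives
$$(1-\xi)Z+\xi z'\preceq\Lambda.\tag{2.1}$$
Second, if $X$ has invertible covariance $\Sigma$, its *tilts* $h_y=1+\langle\Sigma^{-1}y,X-\mathbb EX\rangle$ satisfy
$$\mathbb Eh_y=1,\qquad\mathbb E[h_yX]=\mathbb EX+y.\tag{2.2}$$

### 2.3 The hyperbolic metric of the ball

Put $r(x)=1-|x|^2$. Let $\mathcal E_x$ be the centered ellipsoid with semi-axis $r(x)$ along $x$ and $\sqrt{r(x)}$ in the orthogonal directions. These ellipsoids define the Klein model of hyperbolic space, whose closed balls $B(x,\rho)$ are convex. For $\rho\le10$,
$$x+c\rho\mathcal E_x\subset B(x,\rho)\subset x+C\rho\mathcal E_x,$$
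and $r(y)$ and $\mathcal E_y$ vary by at most a constant factor over $B(x,\rho)$. The set $\{r\ge r_0\}$ is covered by $Cr_0^{-(d-1)/2}$ hyperbolic unit balls.

## 3 Results

### 3.1 Regret bounds

**Theorem 3.1.** *Let $n\ge C$. For every forecaster, possibly randomized, some sequence in $\mathcal L_0$ gives*
$$\mathbb ER_n\ge c\,n^{\frac{d-1}{d+1}}.$$
*Some sequence of $[0,1/\beta]$-valued losses in $\mathcal L_\beta$ gives the same bound for $\beta\,\mathbb ER_n$.*

**Theorem 3.2.** *For every $n\ge2$, some deterministic forecaster satisfies*
$$R_n\le C\,n^{\max\left\{\frac12,\frac{d-1}{d+1}\right\}}(\ln n)^C$$
*on all sequences in $\mathcal L_0$. Another satisfies the same bound for $\beta R_n$ on all sequences in $\mathcal L_\beta$.*

For $d\ge3$, the bounds match up to logarithms in both classes. For $d=2$, the exponent $1/2$ is optimal in $\mathcal L_0$, as the losses $(1\pm\int x_1\,d\mu)/2$ with random signs show. We leave open the class $\mathcal L_\beta$ for $d=2$, where the exponent lies in $[1/3,1/2]$. We make no claim of computational efficiency.

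### 3.2 A substitute for measure contraction

We compare measures by means of the following tool.

**Proposition 3.3.** *Let $\mu_j,\nu\in M$ be a.c. and let $0<\alpha\le1$. If $\Lambda_{\mu_j}\to\Lambda$ and $\Lambda_\nu\preceq\Lambda^\alpha$, then $g(\nu)\ge\alpha\limsup_jg(\mu_j)$ for every gain $g$.*

The exponent in Theorem 3.2 comes from the next statement.

**Theorem 3.4.** *For every $0<\eta\le1$ there is a map $w_\eta:M\to M$ with the following property. For every $\delta\in[\eta,1]$, the space $M$ has a partition into $N$ classes, with*
$$\ln N\le C\,\delta^{-1}\eta^{-\frac{d-1}2}\ln^C(3/\eta),$$
*such that $w_\eta(\mu)$ is reached at cost $\delta$ from every measure in the class of $\mu$. In particular, it is reached from $\mu$ at cost $\eta$.*

Both parameters matter. Exponential weights on the net obtained for $\delta=\eta$ would give only the exponent $(d+1)/(d+3)$.

## 4 Proofs

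### 4.1 Proof of Theorem 3.1

Let $\kappa=1/(8d)$. Choose $h$ so that a cap of height $h$ has relative volume $\tau=\kappa/n$. Then $h\asymp n^{-2/(d+1)}$. There are $N\ge ch^{-(d-1)/2}$ disjoint caps $\{x\in\Omega:\langle\theta_j,x\rangle>1-h\}$, and $N\tau\le1/2$ for large $n$. Define
$$a_j(\mu)=\max_{x\in\operatorname{supp}\mu}\frac{(\langle\theta_j,x\rangle-1+h)_+}h,\qquad b(\mu)=1-(|\Omega|\,\|\rho\|_\infty)^{-1/d}.$$
These functions belong to $\mathcal L_0$. Draw $f_1,\dots,f_n$ independently, equal to each $a_j$ with probability $\tau$ and to $b$ otherwise.

A measure $\mu$ gives no mass to the copy of the $j$th cap contracted towards $\theta_j$ with ratio $1-a_j(\mu)$. Hence $b\ge\frac\tau d\sum_j(1-a_j)^d$, and every $\mu$ satisfies
$$\mathbb Ef_t(\mu)\ge\tau\sum_j\Big(a_j+\frac{(1-a_j)^d}{2d}\Big)\ge\frac{N\tau}{2d}.$$
So the player's expected total loss is at least $\kappa N/(2d)$.

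Suppose $k$ distinct caps are drawn. The uniform measure on their complement loses at most $k\tau$ per round. Since $\mathbb Ek\le\kappa N$, its expected total loss is at most $\kappa^2N$.

The losses $\ell_t=-\beta^{-1}\ln(1-f_t/2)$ lie in $\mathcal L_\beta$ and satisfy $f_t/2\le\beta\ell_t\le f_t$. For both $f_t$ and $\beta\ell_t$, the expected regret is therefore at least $\kappa N/(4d)-\kappa^2N=\kappa^2N$. ∎

### 4.2 Proof of Theorem 3.2

We use Theorem 3.4 and begin with $\mathcal L_0$. Put $a=\max\{1,(d-1)/2\}$. Choose a power of two $h\le1$ with $h\asymp n^{-1/(a+1)}$, and set
$$H=h^{-a}\asymp nh,\qquad J=\lceil\log_2(H/h)\rceil.$$
We show that $R_n\le CH\ln^Cn$. Below, $\delta$ and $\eta$ are powers of two.

**The tree.** Let $W_{h/2}=\mathrm{id}$ and $W_\eta=w_\eta\circ W_{\eta/2}$ for $h\le\eta\le1$. Since $1-\ell$ is a gain,
$$\ell(W_\eta\mu)\le\min\{\ell(\mu),\ell(W_h\mu)\}+2\eta.\tag{4.1}$$
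Call $(\delta,\eta)$ *available at level $j\ge1$* if $h\le\eta\le\delta\le1$ and $\delta\eta^a\ge2^{-j}$. Pull back the partition of each available pair by $W_{\eta/2}$, and take the common refinement. For $j=1,\dots,J$, these partitions form a tree with root $M$. Level $j$ has $N_j$ nodes, where $\ln N_j\le C2^j\ln^Cn$.

Let $m_j(\mu)$ be the infimum of $\ell$ over the level-$j$ class of $\mu$. Available pairs satisfy $\ell(W_\eta\mu)\le m_j(\mu)+2\delta$. Define
$$\tau_j=\min\{1,8H2^{-j}\},\qquad f_0=0,\qquad f_j=\min\{m_j,f_{j-1}+\tau_j\}.$$
The increment $\Delta_j=f_j-f_{j-1}$ lies in $[0,\tau_j]$ and depends only on the level-$j$ node. Also $f_j\le\ell$.

We claim that $f_j(\mu)\ge\min\{m_j(\mu),\ell(W_h\mu)\}$. This is clear if $\tau_j=1$. Otherwise some pair $(\delta,h)$ with $2\delta\le\tau_j$ is available at level $j-1$, and the claim follows by induction. Together with (4.1), it gives
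$$f_j(\mu)\ge\ell(W_\eta\mu)-2\delta\quad\text{for every pair available at level }j.\tag{4.2}$$
Attach to each leaf the action $W_h\mu$, for one $\mu$ in that leaf. Since $(h,h)$ is available at level $J$, the loss of this action is at most $f_J+2h$.

**The increments of the best competitor.** Let $\mu^*$ minimize $\sum_t\ell_t$. For a pair available at level $j-1$, (4.1) and (4.2) give
$$\sum_t(\Delta_{j,t}(\mu^*)-2\delta)_+\le\sum_t\big(\ell_t(\mu^*)-\ell_t(W_\eta\mu^*)+2\eta\big)\le2n\eta.$$
So $\Delta_{j,t}(\mu^*)>4\delta$ in at most $n\eta/\delta$ rounds.

For $\delta\le\tau_j$, take the least $\eta\ge h$ with $\delta\eta^a\ge2^{1-j}$. Then $\eta\le C(2^j\delta)^{-1/a}$, and the count holds trivially if $\eta\ge\delta$. Sum over $\delta\ge2^{-j}$, and note that the remaining increments contribute at most $Cn4^{-j}$. Since $a\ge1$, we obtain
$$\sum_t\Delta_{j,t}(\mu^*)^2\le CJn\,\tau_j^{1-1/a}2^{-j/a}\le CJnhH2^{-j}.\tag{4.3}$$

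**The forecaster.** Put $b_j=2^j/(8H)$ and $\gamma_j=(b_j-b_{j-1})/(2J)$. Each node at level $j-1$ runs exponential weights over its children, with uniform prior and rate $\gamma_j$. These weights define a random leaf, with expectation $\mathbb E_t$. The player outputs the corresponding inductive mean of the leaf actions. A child $v$ at level $j$ is charged
$$x_t(v)=\mathbb E_t\Big[\sum_{l\ge j}(\Delta_{l,t}+b_j\Delta_{l,t}^2)\,\Big|\,v\Big].$$
Since $b_j\tau_l\le1$ for $l\ge j$, we have $x_t(v)^2\le4J\,\mathbb E_t[\sum_{l\ge j}\Delta_{l,t}^2|v]$.

For nonnegative charges, the regret of exponential weights is at most $\gamma_j^{-1}\ln N_j$ plus $\gamma_j/2$ times the sum of the mean squared charges. Let $v_j$ be the level-$j$ node of $\mu^*$, and put
$$S_j=\sum_t\mathbb E_t\Big[\sum_{l>j}(\Delta_{l,t}+b_j\Delta_{l,t}^2)\,\Big|\,v_j\Big].$$
The regret bound at $v_{j-1}$ gives
$$S_{j-1}\le S_j+\sum_t\big(\Delta_{j,t}+b_j\Delta_{j,t}^2\big)(\mu^*)+\gamma_j^{-1}\ln N_j.$$
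We have $S_J=0$, and the player loses at most $S_0+2nh$. Summing over $j$ and using (4.3) proves the bound for $\mathcal L_0$.

**Expconcave losses.** Apply Theorem 3.4 with $\delta=\eta=1/2$, and take the inductive mean of one point $w_\eta(\mu)$ per class. This gives $\mu_0$ with $g(\mu_0)\ge c\max g$ for every gain.

Normalize $g_t\propto e^{-\beta\ell_t}$ to have maximum $1$. The convex losses $-\ln(g_t+c/n)$ have range at most $C\ln n$. Run the preceding forecaster on them after rescaling, and move its output $\nu_t$ towards $\mu_0$ for time $1/n$. The resulting gain is at least $(1-1/n)(g_t(\nu_t)+c/n)$, which proves the bound for $\mathcal L_\beta$. ∎

### 4.3 Proof of Proposition 3.3

Fix a gain $g$. We need four lemmas.

**Lemma 4.1.** *Let $\mu_t=\sum_ip_i\mu_t^i$ be a finite mixture of geodesics.*

1. *If the supports of distinct pieces stay at distance at least $r_0>0$, then $t\mapsto g(\mu_t)$ is concave.*
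2. *Suppose $\mu_0$ is a.c. and each piece stays in a fixed convex polytope $C_i$, with disjoint interiors. Then $\mu_t$ is reached from $\mu_0$ at cost $t$.*

*Proof.* (1) Kantorovich duality gives bounded functions $u_0^i$ on $\Omega$ such that $u_t^i(y)=\inf_{x\in\Omega}\{u_0^i(x)+|x-y|^2/t\}$ satisfies
$$u_{t'}^i(y)-u_t^i(x)\le|x-y|^2/(t'-t)\qquad(t<t'),$$
with equality along the trajectories of the $i$th piece. These functions are uniformly bounded. For small $t'-t$, the inequality therefore also holds for $u^j_{t'}(y)-u^i_t(x)$ when $x$ and $y$ belong to distinct pieces $i$ and $j$. So the combined coupling is optimal, and the curve is a geodesic on every short interval.

(2) Let $\{l_k=0\}$ be the facet hyperplanes, which cut $\Omega$ into convex chambers. Put $\phi=\sum_k|l_k|$, scaled so that $|\nabla\phi|\le1$. The map $(1-\epsilon)\mathrm{id}+\epsilon\nabla\phi$ costs $\epsilon$ and separates the chambers. By (1), we may then contract each chamber towards one of its interior points, with ratio $1-\xi$, at cost $\xi$. Let $\epsilon\to0$.

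We have reached, at cost $\xi$, a measure whose $i$th piece has compact support in the interior of $C_i$. Join that piece to $\mu_1^i$ by a geodesic, and apply (1) on $[0,t_1]$ for $t_1<1$. Then let $t_1\to1$ and $\xi\to0$. The geodesics converge because optimal couplings from a.c. measures are unique. ∎

**Lemma 4.2.** *Let $\mu$ be a.c. and let $0<t<1$.*

1. *Suppose $\mu$ is supported in $(1-r_0)\Omega$. If $h$ is Borel, independent of $x_i$, and $|h|\le tr_0$, then the shear $x\mapsto x+h(x)e_i$ costs $t$.*
2. *Let $h_i$ be Lipschitz functions supported in the interiors of finitely many disjoint convex polytopes in $\Omega$. If vectors $v_i$ satisfy $|\partial_{v_i}h_i|\le t$, then $\mathrm{id}+\sum_ih_iv_i$ costs $t$.*
3. *If $\mu$ is supported in $(1-r_0)\Omega$ and $b\le cr_0$, its histogram on the grid $b\mathbb Z^d$ is reached at cost $Cb/r_0$.*

*Proof.* For (1) and (2), cut the space, or each polytope, into thin tubes parallel to the motion. On each tube, approximate $h$ or $h_i$ by its restriction to one line, viewed as a function of the longitudinal coordinate. Multiplying the displacement by $1/t$ gives a nondecreasing map of that coordinate. This map is optimal and keeps the mass in its tube and in $\Omega$. Apply Lemma 4.1(2) and pass to the limit.

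For (3), write $\{\cdot\}$ for the fractional part and apply the three shears
$$x_1\leftarrow x_1+b\{kx_2\},\qquad x_2\leftarrow x_2-\{x_1/b\}/k,\qquad x_1\leftarrow x_1+b\{kx_2\}-b.$$
In terms of the original coordinates, $x_1$ becomes $b\lfloor x_1/b\rfloor+b\{kx_2\}$, while $x_2$ moves by at most $1/k$. As $k\to\infty$, the variable $\{kx_2\}$ becomes uniform and independent of $x$. Repeat for each coordinate. ∎

A *pattern* is a probability density $p(x,y)$ on $\mathbb R^d\times\mathbb T^d$ that is constant on products of cubes of some grid $m^{-1}\mathbb Z^d$, with $x$-support in the interior of $\Omega$. Let $k$ run over large factorials, and set
$$\mu_{p,k}=p(x,kx)\,dx,\qquad G(p)=\limsup_kg(\mu_{p,k}).$$
By semicontinuity, the $x$-marginal of $p$ has gain at least $G(p)$.

**Lemma 4.3.** *If $p(x,\cdot)$ and $q(x,\cdot)$ are equimeasurable for every $x$, then $\mu_{q,k}$ is reached from $\mu_{p,k}$ at cost $O(1/k)$. In particular, $G(p)=G(q)$.*

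*Proof.* Take a common grid. Above each of its cubes $Q$, the patterns differ by a permutation of the $m^d$ cells of $[0,1)^d$. After refining the grid, two cells carry the same value, so we may take the permutation to be even. The 3-cycles on L-shaped triples of cells generate the alternating group, since their supports form a connected hypergraph. It suffices to realize one such cycle in all periods inside $Q$.

Let $E$ be the union of the copies in $Q$ of the corner cell of the triple. It is a product set. Let $T_1$ shift by one cell all lines that meet $E$ and are parallel to the first arm of the triple, moving that arm onto the corner. Define $T_2$ similarly for the second arm. The two families of lines cross exactly in $E$. Hence $T_2^{-1}T_1^{-1}T_2T_1$ cycles each copy of the triple and fixes everything else. By Lemma 4.2(1), these four shears cost $O(1/k)$. ∎

Fix a rational mesh $b$. A *configuration* is a finitely supported probability measure $A$ on $\mathbb Q^d\times(0,\infty)$. An atom of mass $w$ at $(x,s)$ stands for matter of density $s^{-d}$ filling the fraction $ws^d/b^d$ of the cube $x+[0,b)^d$.

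We call $A$ *admissible* if these fractions are rational, their sum above every point is less than $1$, and the closed cubes lie in the interior of $\Omega$. Then $A$ is represented by a pattern, and Lemma 4.3 shows that $G(A)$ is well defined.

**Lemma 4.4.**

1. *Let $\mu$ be a histogram of mesh $b$ supported in the interior of $\Omega$, with spacing $s_i$ on the cube at $x_i$. Let $A$ be admissible and distribute the mass of each cube among atoms $(x_i,s)$ with $\theta s_i<s<s_i$. Then $G(A)\ge\theta g(\mu)$.*
2. *Let $A=w\sum_{i=1}^N\delta_{z_i}$, with $w$ and all $z_i$ rational. Obtain $A'$ by splitting the indices into groups and replacing each point by the mean of its group. If $A_0+A$ and $A_0+A'$ are admissible, then $G(A_0+A')\ge G(A_0+A)$.*

*Proof.* (1) Cut each period cube into slabs proportional to the required masses. Shrink each slab to a rational sub-box of the required volume, keeping at least a fraction $\theta$ of each side. This is the point at time $1-\theta$ of a geodesic inside the slab. Apply Lemma 4.1(2).

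(2) We can pass from $A$ to $A'$ by finitely many exchanges
$$(z,z')\mapsto\big((1-t)z+tz',\ tz+(1-t)z'\big),\qquad t\in\mathbb Q\cap[0,1].$$
Indeed, suppose some points of a group already coincide. Exchanging one further point with each of them in turn brings all of them to their common mean.

Divide $A$ into equal portions whose atoms have mass $q^{-d}$, for a suitable large integer $q$. Perform the exchanges on one portion at a time. Apart from the current portion, every intermediate configuration is dominated by a mixture of $A_0+A$ and $A_0+A'$. For large $q$, its filled fraction is therefore at most $1-\epsilon$, with $\epsilon>0$ independent of $q$.

Consider an exchange between $(x,s)$ and $(x',s')$. The line $\mathbb R(x'-x)$ projects to a circle or a point in $\mathbb T^d$. Since $d\ge2$, this projection has two disjoint translates through rational points $y,y'\in(0,1)^d$. Choose a neighborhood of these translates, made of grid cubes, with measure less than $\epsilon$. Represent all other atoms outside this neighborhood. Represent the two exchanged atoms by cubes centered at $y$ and $y'$, with sides $s/(qb)$ and $s'/(qb)$.

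In $\mu_{p,k}$, these atoms become two arrays of small cubes. Translate the arrays by $x'-x$ and $x-x'$, while interpolating linearly between the two side lengths. For large $q$, the cubes stay apart from each other and from all other matter. At time $1$, the configuration is the initial one. At time $t$, it is the exchanged one, because $kt(x'-x)\in\mathbb Z^d$. Lemmas 4.1(1) and 4.3 show that the exchange does not decrease $G$. ∎

*Proof of Proposition 3.3.* Fix $\kappa<1$ and apply the homothety $x\mapsto\kappa x$ to all measures. This preserves the hypothesis and costs $1-\kappa$. By semicontinuity, it suffices to prove $g(\nu)\ge\alpha\kappa^2\limsup g(\mu_j)$ for the new measures.

The dyadic histograms of a density converge to it almost everywhere and in $L^1$, so their position–spacing laws converge too. By Lemma 4.2(3), we may assume that $\mu_j$ is a histogram of mesh $b_j\to0$. Lemma 4.4(1) then provides admissible configurations $A_j^0+A_j$ such that:

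- $G(A_j^0+A_j)\ge\alpha\kappa^2g(\mu_j)$;
- the mass and the filled fraction of $A_j^0$ tend to $0$;
- $A_j$ has rational atoms and masses, and converges to $\Lambda^{\alpha\kappa}$.

By Strassen's theorem, we can couple $X'\sim\nu$ with $Z=(X,S)\sim\Lambda^{\alpha\kappa}$ so that $\mathbb E[X|X']=X'$ and $\mathbb E[S|X']\le\kappa s_\nu(X')$. In particular, $X$ has invertible covariance. Fix a small rational $a$, and let $Q$ be the cube of the grid $a\mathbb Z^d$ containing $X'$. Hölder's inequality gives
$$\mathbb E[S|Q]\le\kappa a\,\nu(Q)^{-1/d}.$$
Transfer the label $Q$ through a $W_1$ coupling. This gives pairs $(Z_j,Q_j)$ with rational joint laws, where $Z_j=(X_j,S_j)$ has law proportional to $A_j$. Their label probabilities and conditional means converge to those of $(Z,Q)$.

Put $\lambda=C_\nu a$, for a large integer $C_\nu$ depending on $\nu$. Given $Q_j$, draw $U$ uniformly from $Q_j\cap\frac{b_j}{1-\lambda}\mathbb Z^d$, independently of $Z_j$. Set
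$$Y=U-\mathbb E[X_j|Q_j],\qquad y=\frac{1-\lambda}\lambda(Y-\mathbb EY).$$
For large $j$, the tilts $h_y$ of $X_j$ lie in $[0,2]$. They average to $1$ over $U$.

Let $Z^*$ equal $Z_j$ with probability $1-\lambda$. Otherwise draw it from the law of $Z_j$ tilted by $h_y$. Then $Z^*$ has the law of $Z_j$. By (2.2), the vector $(\hat X,\hat S)=\mathbb E[Z^*|U]$ satisfies
$$\hat X=(1-\lambda)U+x_0,\qquad\hat S\le\kappa a\,\nu(Q_j)^{-1/d}+O(a),$$
where $x_0=O(a)$ is constant.

The cubes of side $b_j$ at the values of $\hat X$ are disjoint. As $j\to\infty$, their filled fractions are asymptotically at most
$$(1-\lambda)^{-d}\Big(\kappa+O\big(\max_Q\nu(Q)^{1/d}\big)\Big)^d.$$
This is less than $1$ for small $a$. All data are rational, so Lemma 4.4(2) applies, with groups given by $U$. We obtain a measure within $O(a)+o(1)$ of $\nu$ whose gain is at least $\alpha\kappa^2g(\mu_j)$. Let $j\to\infty$ and then $a\to0$. ∎

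### 4.4 Proof of Theorem 3.4

The next two lemmas are proved in the Appendix. For a convex function $W$, write $W_\epsilon(z)=\sup_{|y|\le\epsilon}W(z+y)$.

**Lemma 4.5.** *Let $0<\xi<1/2$. Each probability measure $P$ on the unit ball of $\mathbb R^{d+1}$ can be assigned a measure $P^-\le P$ of mass at least $1-\xi$ with the following property. For every $\epsilon\le1$, these probability measures split into at most $\exp\big(C(\epsilon^{-1}\ln^2(1/\xi))^{(d+1)/2}\big)$ classes such that*
$$\int W\,dP^-\le\int W_\epsilon\,dP'$$
*for all $P,P'$ in the same class and all convex $W\ge0$.*

**Lemma 4.6.** *Let $Z=(X,S)$ and $Z'=(X',S')$ be bounded, with $S,S'\ge0$, and let $\lambda=20\epsilon\le1$. Suppose that:*

- *$\mathbb EX'=0$, $\mathbb ES'\le1$, and the tilts $h_y$ of $X'$ lie in $[0,2]$ for $|y|\le1$;*
- *$|\mathbb EX|\le\epsilon$ and $\mathbb ES\ge\mathbb ES'-\epsilon$;*
- *for every convex $W\ge0$,*
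$$(1-\epsilon)\mathbb EW(Z)\le\mathbb E\sup\{W(X'+y,S'+v):|y|\le\epsilon,\ |v|\le\epsilon(1+S')\}.$$

*Then $\big((1-\lambda)(X-\mathbb EX),\,S+3\lambda\big)\preceq Z'$.*

We may assume that $\eta$ is small. Put $L=\ln(1/\eta)$. It suffices to obtain the cost $3\delta+C\eta L$, since we can then replace $(\delta,\eta)$ by $(\delta/4,\eta/L^2)$. For a gain $g$, define
$$\bar g(\Lambda)=\inf\{g(\nu)/\alpha:\ \nu\text{ a.c.},\ 0<\alpha\le1,\ \Lambda_\nu\preceq\Lambda^\alpha\}.$$
Then $\bar g(\Gamma)\ge\bar g(\Lambda)$ when $\Gamma\preceq\Lambda$, and $\bar g(\Lambda^\alpha)\ge\alpha\bar g(\Lambda)$. None of the constructions below depends on $g$.

**Step 1. Making room near the boundary.** Move $\mu$ towards the uniform measure for time $\eta$. We may thus assume that it is a.c., with $s_\mu\ge c\eta$. Set
$$t=16\eta\ln\frac3\eta,\qquad T(x)=\frac{8\eta}t\,x\ln\frac3{r(x)+\eta},\qquad R=(1-t)\mathrm{id}+tT.$$
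The map $T$ is the gradient of a convex function, and $|T(x)|\le|x|/2$. Approximate that function by maxima of finitely many tangent planes. The corresponding approximations of $R$ cost $t$. They are injective and piecewise homothetic with ratio $1-t$. By Proposition 3.3, the law $\Lambda$ of $(R(X),(1-t)s_\mu(X))$ satisfies $\bar g(\Lambda)\ge(1-t)g(\mu)$.

We have $r(Rx)\ge\max\{r(x),t/2\}$ and
$$\operatorname{tr}(t\nabla T(x))\ge\frac{8\eta}{r(x)+\eta}\ge\frac{4\eta}{r(Rx)}.$$
The occupancy of $\Lambda$ at $Rx$ is at most $(1-t)^d/\det\nabla R(x)$, hence at most $1-2\eta/r(Rx)$.

The part $\{s>\eta^{-2}\}$ has mass at most $C\eta^4$ and contributes at most $C\eta^2$ to the mean of $s$. Remove it using (2.1), then multiply all spacings by $1-C\eta$. The resulting law $\Lambda_0$ is supported in $\{r\ge2\eta\}\times[c\eta,2\eta^{-2}]$. It has occupancy at most $1-\eta/r$, and $\bar g(\Lambda_0)\ge(1-C\eta L)g(\mu)$.

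**Step 2. An almost convex measure.** Consider the laws below $\Lambda_0$ in the usual convex order that have occupancy at most $1-\eta/r$. They form a compact set. Let $\Gamma$ minimize $\int(|x|^2+s^2)\,d\Gamma$ on it. Then
$$\bar g(\Gamma)\ge(1-C\eta L)g(\mu).\tag{4.4}$$
Replacing $s$ by its conditional mean given $x$ does not increase the occupancy. By minimality, $\Gamma$ is therefore the law of $(x,s(x))$ under a density $u$, with
$$us^d\le1-\eta/r.\tag{4.5}$$

Let $K$ be the convex hull of the support of $u$. Let $\sigma:K\to[c\eta,2\eta^{-2}]$ be the convex function whose graph is the lower boundary of the convex hull of $\operatorname{supp}\Gamma$. We claim that
$$4^{-d-1}\sigma^{-d}\le u\le\sigma^{-d}\quad\text{a.e. on }K.\tag{4.6}$$
The upper bound follows from $s\ge\sigma$.

Suppose the lower bound fails on a set $E$ of positive measure. Barycenters of probability measures with bounded density relative to $\Gamma$ are dense in the convex hull of its support. Interpolate between $d+1$ of them around a density point of $E$ in the interior of $K$. After shrinking $E$, we obtain uniformly bounded densities $k_x$, for $x\in E$, such that $k_x\Gamma$ has barycenter $(x,s'(x))$ with $s'(x)\le2\sigma(x)$.

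Remove $\epsilon\int_Ek_x\Gamma\,dx$, and add mass $\epsilon\,dx$ at $(x,s'(x))$. Then replace the spacing at each $x$ by its conditional mean $\bar s$. This moves down in the convex order and strictly decreases the objective. The constraint is preserved for small $\epsilon$, in both possible cases:

- If finally $\bar s\le2s'$, the occupancy is at most $(u+\epsilon)(4\sigma)^d\le1/2$.
- Otherwise $\bar s>2s'$ throughout the addition. The derivative of the occupancy with respect to the added density is then $\bar s^{\,d-1}(d\,s'-(d-1)\bar s)\le0$.

This contradicts minimality and proves (4.6).

**Step 3. A Whitney-type partition of unity.** Put $J=\lceil5L\rceil$ and define
$$K_j=\{\sigma\le2^j\min\sigma\},\qquad N_j(x)=K_j\cap B(x,j/J),\qquad D_j(x)=N_j(x)-N_j(x).$$
Then $K_J=K$. For $j\le2J$, two properties hold.

(a) If $y\in B(x,1/J)$, then $N_j(x)\subset N_{j+1}(y)$.

(b) If $N_{j-1}(x)\neq\emptyset$, then $D_{j+2}(x)\subset CJD_j(x)$, and $D_j(x)$ contains a Euclidean ball of radius $\eta^C$.

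For (b), contract $N_{j+2}(x)$ and $K$ towards a point of $N_{j-1}(x)$, with ratios $c/J$ and $\eta^C$. Both images lie in $N_j(x)$, and $|K|\ge c\eta^d$.

Let $j(x)$ be the least $j\ge1$ such that $N_{j-1}(x)\ne\emptyset$ and $x\in N_j(x)+jD_j(x)$. If $x\in K_i$, then $j(x)\le i+1$. Let $\|\cdot\|_x$ be the norm with unit ball $D_{j(x)}(x)\subset C\mathcal E_x$.

These norms vary slowly. Suppose $x\in K$ and $\|y-x\|_x\le c/J$, and write $j=j(x)$. By (a), $j(y)\le j+1$. If $j(y)\le j-2$, then (a) gives
$$N_{j-2}(x)\neq\emptyset,\qquad y\in N_{j-1}(x)+(j-2)D_{j-1}(x),$$
while (b) gives $x-y\in D_{j-1}(x)$. This contradicts the minimality of $j$. Hence $|j(y)-j|\le1$, and the two norms agree up to a factor $CJ$.

For $x\in K$, the convex set $N_{j(x)}(x)$ lies in $\{\sigma\le4\sigma(x)\}$, within $\|\cdot\|_x$-distance $J+2$ of $x$. It contains a translate of $D_{j(x)}(x)/(d+1)$. Contracting it towards $x$ gives a third property.

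(c) For $\epsilon\le1$, the $\|\cdot\|_x$-ball of radius $\epsilon$ about $x$ contains a ball of radius $c\epsilon/J$ inside $\{\sigma\le4\sigma(x)\}$.

Take $\epsilon=J^{-3}$. Choose points $x_i\in K$ successively, each outside the earlier balls $\{\|x-x_k\|_{x_k}\le\epsilon\}$, until $K$ is covered. Write $\|\cdot\|_i=\|\cdot\|_{x_i}$.

Consider the points $x_i$ that share a value of $j$ and lie in one hyperbolic ball of radius $1/(2J)$. By (a) and (b), their norms agree up to $CJ$, and their mutual distances lie between $\epsilon/(CJ)$ and $CJ^2$. Thus each hyperbolic unit ball contains at most $L^C$ points $x_i$. Put $U_i=\{\|x-x_i\|_i\le c/J\}\subset B(x_i,1)$. The norms of intersecting sets $U_i$ agree up to $CJ^2$.

For each $i$, start at a minimizer of $\sigma$ on $K\cap\{\|x-x_i\|_i\le2\epsilon\}$. Make steps of length at most $\epsilon$ in $K$ for as long as some step halves $\sigma$. There are at most $J$ steps. Let $\sigma_i$ be the final value. By (c), there is a ball $B_i\subset K$ of radius $L^{-C}$ near the final point, on which $\sigma_i/2\le\sigma\le4\sigma_i$.

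Let $\phi_i$ be the maximum of two cutoffs, each piecewise linear in the distance to a center. The first equals $1$ within distance $\epsilon$ of $x_i$ and vanishes beyond $2\epsilon$. The second equals $1$ on the concentric half of $B_i$ and vanishes outside $B_i$. The functions $\chi_i=\phi_i/\max\{1,\sum_k\phi_k\}$ have these properties:

- $\sum_i\chi_i=1$ on $K$;
- $\chi_i$ is supported in the concentric quarter of $U_i$ and is $L^C$-Lipschitz for $\|\cdot\|_i$;
- $\sigma\ge\sigma_i/2$ on $K\cap\operatorname{supp}\chi_i$, and $\chi_i\ge L^{-C}$ on the half of $B_i$;
- $|\{0<\chi_i<\theta\}|\le L^C\theta$ for every $\theta>0$.

**Step 4. The classes.** Put $m_i=\int\chi_iu$ and $P_i=\chi_i\Gamma/m_i$. By (4.6), $m_i$ is within a factor $L^C$ of $|U_i|\sigma_i^{-d}$, so $m_i\ge\eta^C$. The $x$-marginal of $P_i$ dominates $L^{-C}$ times the uniform law on the half of $B_i$. By (4.5), $\int s^d\,dP_i\le L^C\sigma_i^d$.

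We can therefore choose a matrix $A_i$ with bounded entries in $\eta^C\mathbb Z$, and a power of two $\hat\sigma_i$ within a factor $L^C$ of $\sigma_i$, with the following effect. In the centered coordinates $(A_i^{-1}(x-\mathbb Ex),s/\hat\sigma_i)$, the law $P_i$ satisfies $|X|\le L^C$ and the first hypothesis of Lemma 4.6.

Let $r_i$ be $r(x_i)$ rounded to a power of two. For large constants $C_1,C_2$, set
$$\lambda_i=L^{-C_1}(\delta+\eta/r_i),\qquad\xi=\eta^{C_2}.$$
In the new coordinates, split $P_i$ into the $O(L)$ layers $\{2^l\le1+S<2^{l+1}\}$. Discard the layers of mass below $\xi$. Normalize each remaining layer, rescale it into the unit ball by $(x,s)\mapsto(x/L^C,s/2^{l+2})$, and apply Lemma 4.5 with precision $\lambda_iL^{-C}$. Reassembling the trimmed layers gives $P_i^-=\tau_i(x)P_i$, of mass at least $1-CL\xi$. It does not depend on $\delta$.

The class of $\mu$ records the following data for each $i$:

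- $A_i$, $\hat\sigma_i$, $r_i$ and the set of retained layers;
- $m_i$, the mean of $P_i$ and the layer masses, to precision $\xi^2$;
- the classes of the retained layers.

There are at most $L^Cr^{-(d-1)/2}$ indices with $r_i=r$. The logarithm of the number of classes is therefore at most
$$L^C\sum_{r\text{ dyadic},\ \eta\le r\le1}r^{-\frac{d-1}2}(\delta+\eta/r)^{-\frac{d+1}2}\le L^C\delta^{-1}\eta^{-\frac{d-1}2}.$$
This is the required bound. In the rest of the proof, $C$ does not depend on $C_1$ or $C_2$.

Let $F$ be the set of $x\in K$ such that $\tau_i(x)\ge1-\xi^{1/3}$ whenever $\chi_i(x)>0$. Markov's inequality and the last property of the $\chi_i$ give $\int_{F^c}u\le\eta^{-C}\xi^{1/3}$. Let $u_F$ be the normalized restriction of $u$ to $F$, and let $\bar x_i$ be the mean position under the normalized $P_i^-$. We define
$$w_\eta(\mu)=\Phi^0_\#u_F,\qquad\Phi^0(x)=x+\sum_iL^{-C_1}\frac\eta{r_i}\chi_i(x)(\bar x_i-x).$$
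This measure does not depend on $\delta$.

**Step 5. Comparison within a class.** Let $\mu'$ be in the class of $\mu$, and mark its objects with primes. Let $x_i'$ be the mean position under $P_i'$, and put
$$\Phi_i(x)=x_i'+(1-\lambda_i)(x-\bar x_i).$$
Let $Q_i$ be the law of $(\Phi_i(x),s+3\lambda_i\hat\sigma_i)$ under the normalized $P_i^-$.

For large $C_2$, trimming and rounding change masses and means negligibly compared with $\lambda_i$. Summing Lemma 4.5 over the layers gives the last hypothesis of Lemma 4.6. Hence $Q_i\preceq P_i'$, and so $\sum_im_i'Q_i\preceq\Gamma'$.

Put $\zeta=\eta^{10}$. Draw $X\sim u_F$, and then an index $I$ with probabilities $\chi_i(X)$. By the definition of $F$, the measure $\sum_im_i'Q_i$ dominates $1-\zeta$ times the law of $(\Phi_I(X),s(X)+3\lambda_I\hat\sigma_I)$. Apply (2.1) and average over $I$. For some $(x_0,s_0)\in\Omega\times[0,\eta^{-3}]$, we get
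$$(1-\zeta)\big(\Phi(X),\tilde s(X)\big)+\zeta(x_0,s_0)\preceq\Gamma',\tag{4.7}$$
where
$$\Phi=\mathrm{id}+\sum_i\chi_i(\Phi_i-\mathrm{id}),\qquad\tilde s=s+3\sum_i\chi_i\lambda_i\hat\sigma_i.$$

The $i$th field in $\Phi$ is $L^C\lambda_i$-Lipschitz for $\|\cdot\|_i$. Neighboring norms are comparable, so for large $C_1$ the map $\Phi$ is a small Lipschitz perturbation of the identity on every $U_i$. It is a proper local homeomorphism, hence a homeomorphism of $\mathbb R^d$. Moreover, $\hat\sigma_i\le L^Cs$ wherever $\chi_iu>0$. With $q(x)=L^{-1}(\delta+\eta/r(x))$, it follows that
$$\det\nabla\Phi\ge1-q,\qquad\tilde s\le(1+q)s.$$

Let $\nu$ be the law of $(1-\zeta)\Phi(X)+\zeta x_0$. By (4.5), its spacing at the image of $x$ is at least
$$(1-\zeta)^2(1-q)(1-\eta/r)^{-1/d}s\ \ge\ (1-\delta)\big((1-\zeta)\tilde s+\zeta s_0\big).$$
Here the room made in Step 1 absorbs the part of $q$ proportional to $\eta/r$. Now (4.7) gives $\Lambda_\nu\preceq(\Gamma')^{1-\delta}$. By (4.4), $\nu$ is reached from $\mu'$ at cost $\delta+C\eta L$.

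**Step 6. From $\nu$ to $w_\eta(\mu)$.** The support of $\nu$ lies at distance at least $c\eta$ from $\partial\Omega$. The dilation taking $\nu$ to $\Phi_\#u_F$ can thus be prolonged by a factor $1/\eta$ inside $\Omega$, so it costs $\eta$.

The $i$th fields of $\Phi$ and $\Phi^0$ differ by a field that is $L^{C-C_1}\delta$-Lipschitz. Color the indices with $L^C$ colors so that the sets $U_i$ of each color are disjoint. For each $i$, choose a basis in which $\|\cdot\|_i$ is Euclidean up to a constant.

Pass from $\Phi$ to $\Phi^0$ by changing one coordinate of the fields of one color at a time. As in Step 5, every intermediate map $\Psi$ is a homeomorphism and a small Lipschitz perturbation of the identity on each $U_i$. A change adds fields $h_iv_i$, where the $v_i$ are basis vectors. It therefore composes $\Psi$ with $\mathrm{id}+\sum_i(h_i\circ\Psi^{-1})v_i$.

The function $h_i\circ\Psi^{-1}$ is supported in the concentric half of $U_i$, and its derivative along $v_i$ is at most $L^{C-C_1}\delta$ in absolute value. By Lemma 4.2(2), all the changes together cost at most $\delta$ for large $C_1$. The total cost from $\mu'$ to $w_\eta(\mu)$ is at most $3\delta+C\eta L$. ∎

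## A Omitted proofs

### A.1 Proof of Lemma 4.5

Let $\gamma$ be the probability density proportional to $e^{-\sqrt{1+|y|^2}}$, so that $|\nabla\gamma|\le\gamma$. The ball of radius $R=C\ln(1/\xi)$ has mass at least $1-\xi$. By Brenier's theorem, $P=(\nabla\psi)_\#\gamma$ for a convex 1-Lipschitz $\psi$ with $\psi(0)=0$. Put $P^-=(\nabla\psi)_\#(\gamma1_{|y|\le R})$.

Uniformly bounded, uniformly Lipschitz convex functions on a cube of $\mathbb R^{d+1}$ have $\theta$-entropy $O(\theta^{-(d+1)/2})$ in the supremum norm (Bronshtein, 1976). This gives the stated number of classes, within which
$$|\psi-\psi'|\le e:=\epsilon/(R+3)\quad\text{on }\{|y|\le R+3\}.$$

Set $\psi_0=\psi'+e|y|$. Let $\psi_1=\max\{\psi_0,\psi+e(R+1)\}$ on that ball, and $\psi_1=\psi_0$ outside it. The two definitions agree for $R+2\le|y|\le R+3$, so $\psi_1$ is convex. Also $\nabla\psi_1=\nabla\psi$ for $|y|<R$. The difference $v=\psi_1-\psi_0$ has compact support and satisfies $0\le v\le e':=e(R+2)$.

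Write $\psi_t=\psi_0+tv$ and $F(t,\rho)=\int W_\rho(\nabla\psi_t)\gamma$. For smooth convex $W,\psi_0,\psi_1$, integration by parts gives
$$\partial_tF(t,0)=-\int v\operatorname{tr}(\nabla^2W\,\nabla^2\psi_t)\gamma-\int v\,\langle\nabla W,\nabla\gamma\rangle\le e'\int|\nabla W|\gamma,$$
where the derivatives of $W$ are evaluated at $\nabla\psi_t$. By convexity,
$$F(t,0)-F(t-\tau,0)\le F(t,\tau e')-F(t,0)\qquad(0\le\tau\le t).$$
Mollification extends this inequality to the nonsmooth case. Applying it to $W_\rho$ shows that the locally Lipschitz function $F$ satisfies $\partial_tF\le e'\partial_\rho F$ almost everywhere. Hence $F(1,0)\le F(0,e')$. Since $W\ge0$ and $|\nabla\psi_0-\nabla\psi'|\le e$,
$$\int W\,dP^-\le F(1,0)\le F(0,e')\le\int W_\epsilon\,dP'.\qquad∎$$

### A.2 Proof of Lemma 4.6

Let $V$ be convex and nonincreasing in $s$. Take a supporting affine function $l$ at $(0,2)$, with slope $-\pi\le0$ in $s$, and put $U=V-l$. Then $U\ge0$, $U(0,2)=0$, and $U$ increases in $s$ at rate at most $\pi$. Write $m=\mathbb EU(Z')$.

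For $|y|\le1$, we have $\mathbb E[h_yZ']=(y,s_y)$ with $0\le s_y\le2$. Jensen's inequality gives $U(y,2)\le2m+2\pi$. By convexity, $U(y,2)\le(m+\pi)/5$ for $|y|\le1/10$.

Put $A(x,s)=((1-\lambda)(x-\mathbb EX),s+3\lambda)$. For each perturbation $(y,v)$ allowed in the hypothesis,
$$A(X'+y,S'+v)=(1-\lambda)Z'+\lambda(y',s'),$$
with $|y'|\le1/10$ and $2\le s'\le3.05+1.05S'$. Applying the hypothesis to $W=U\circ A$ gives
$$(1-\epsilon)\mathbb EU(AZ)\le(1-0.8\lambda)m+2.3\lambda\pi.$$
Thus $\mathbb EU(AZ)\le m+2.5\lambda\pi$. For the affine part,
$$\mathbb El(AZ)-\mathbb El(Z')\le-(3\lambda-\epsilon)\pi=-2.95\lambda\pi.$$
Adding the two inequalities gives $\mathbb EV(AZ)\le\mathbb EV(Z')$. ∎
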